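\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Anc}{\mathrm{Anc}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}

\title{Sharp Deviation Rates for Causal Discovery\\ on Large Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the size of the fluctuations of the false-negative rate (FNR) of a causal order learned from random single-variable interventions on $d$ variables. Under a local influence rule, Chevalley, Mehrjou and Schwab bounded these fluctuations by $O(\log d/\sqrt d)$ for sparse Erd\H{o}s--R\'enyi graphs and by $O(d^{\beta-1/2})$ for Barab\'asi--Albert graphs with degree exponent $\gamma=1+1/\beta$. The second bound vanishes only if $\gamma>3$. Under the same rule, we remove the logarithm and obtain a vanishing bound for every $\gamma>2$. We then drop the rule and analyze the exact maximizer of their score, under $\epsilon$-interventional faithfulness and an explicit tie-break. For Erd\H{o}s--R\'enyi graphs the FNR is asymptotically normal, with standard deviation $\Theta(d^{-1/2})$ in the sparse regime and $\Theta(d^{-3/2})$ in the dense regime. For Barab\'asi--Albert graphs with at least two links per node, the FNR itself vanishes polynomially for every $\gamma>2$. We find the exact order of its mean and of its expected variance given the graph. The variance has three phases.
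\end{abstract}

\section{Introduction}

Large perturbation experiments intervene on many variables, one at a time, and record which other variables respond. One use of such data is to sort the variables into a causal order. Only some variables are perturbed, so some edges may point the wrong way in the estimated order. Their proportion is the \emph{false-negative rate} (FNR). An experiment is usually run once, so the spread of the FNR matters as well as its mean.

Chevalley, Mehrjou and Schwab \cite{CMS} gave deviation bounds for the FNR on Erd\H{o}s--R\'enyi (ER) and generalized Barab\'asi--Albert (BA) graphs. These rest on a local influence rule, by which one intervention changes the error by at most the degree of its target. They come without matching lower bounds. For BA graphs with degree exponent $2<\gamma\le3$ they do not show that the fluctuations vanish.

We improve these results in three ways (Table~\ref{tab}). First, under the same rule, we prove the rate $d^{-1/2}$ for sparse ER graphs and a polynomially better rate for every BA graph model. Second, we remove the locality hypothesis. When an intervention is visible at all descendants of its target, we identify the errors of the exact score maximizer under an explicit tie-break. This gives matching upper and lower bounds and a central limit theorem in both ER regimes. Third, for the same maximizer on BA graphs, we find the exact order of the mean FNR and of its fluctuations for all parameter values. With two or more links per node the FNR tends to zero, although the average degree is bounded. This last result, Theorem~\ref{thm:ba}, takes most of the work.

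\begin{table}[t]
\centering
\caption{\textbf{Deviation scale of the FNR.} Here $\beta=1/(\gamma-1)$, $\chi=1-\beta$, $a=(m-1)\chi$ and $\nu=a/(1+a)$. The BA rows are conditional on the graph. Entries marked $*$ carry a factor $\sqrt{\log d}$ at one critical value of $\gamma$. The last column uses Assumptions~\ref{ass:faith} and~\ref{ass:tie} in place of local influence.}
\label{tab}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
Model & Bound in \cite{CMS} & New, local influence & New, exact maximizer\\
\midrule
ER, dense & $O(d^{-1/2})$ & -- & $\Theta(d^{-3/2})$\\
ER, sparse & $O(d^{-1/2}\log d)$ & $O(d^{-1/2})$ & $\Theta(d^{-1/2})$\\
BA, $m=1$ & $O(d^{\beta-1/2})$ & $O(d^{-\min\{1/2,\chi\}})^*$ & $\Theta(d^{-\min\{1/2,\chi\}})^*$\\
BA, $m\ge2$ & $O(d^{\beta-1/2})$ & $O(d^{-\min\{1/2,\chi\}})^*$ & $\Theta(d^{-\min\{\frac{1+\nu}2,\frac{3\nu}2,m\chi\}})^*$\\
\bottomrule
\end{tabular}
\end{table}

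\section{Related work}

Katz et al.\ \cite{Katz} studied the average size of interventional Markov equivalence classes in dense random DAGs. Chevalley, Schwab and Mehrjou \cite{CSM} introduced $\epsilon$-interventional faithfulness and the score used here. They bounded the expected error through the sets that we call $W_e$. The closest work is \cite{CMS}, from which we take the question and the three settings. We know of no later improvement of its deviation bounds.

Our ER proofs use vertex-exposure martingales. Proving normality through second-order differences is in the spirit of Chatterjee \cite{Cha}. The short range of dependence in dense random DAGs is familiar from their regeneration structure; see \cite{FKMR}.

For BA graphs we use the P\'olya urn representation of Berger, Borgs, Chayes and Saberi \cite{BBCS}. We explore ancestor sets from new nodes to old ones while counting the links that cross each level. This exploration comes from Janson \cite{Jan} and Janson and Lo \cite{JL}. The exponent $\nu$ appears in \cite{JL} as the growth exponent of one ancestor set (called a descendant set there). Burghart \cite{Bur} studies intersections of such sets under uniform attachment. We need estimates for a rare event, namely that the ancestor sets of the two ends of an edge almost coincide, and for the correlation between two such events.

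\section{Definitions and Notations}

Let $\cG=(V,E)$ be the DAG of a structural causal model on $V=\{1,\dots,d\}$. We write $\mathrm{Pa}(v)$, $\Anc(v)$ and $\mathrm{Desc}(v)$ for the parents, ancestors and descendants of $v$, none of which contains $v$. For the analysis, nodes are indexed in a true causal order. The learner sees only their \emph{labels}, a second numbering that we regard as part of $\cG$. In the random models the labels are a uniform permutation, independent of everything else. An edge $(i,j)$ is \emph{backward} if $i$ has the larger label.

Each node belongs to the target set $\cI$ independently with probability $p_{\rm int}\in(0,1)$. Put $q=1-p_{\rm int}$ and $I_k=\mathbf 1\{k\in\cI\}$. For $k\in\cI$ and $j\ne k$, let $D_{kj}$ be a statistical distance between the observational law of variable $j$ and its law under the intervention on $k$. Thus $D_{kj}=0$ unless $k\in\Anc(j)$.

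\begin{assumption}[$\epsilon$-interventional faithfulness \cite{CSM}]\label{ass:faith}
For $k\in\cI$ and $j\neq k$, we have $D_{kj}>\epsilon$ if and only if $k\in\Anc(j)$.
\end{assumption}

For constants $c_0>\epsilon>0$, the score of an order $\pi$ is
\[
S(\pi)=\sum_{k\in\cI}\ \sum_{j:\,\pi(k)<\pi(j)}\bigl(D_{kj}-\epsilon+c_0d\,\mathbf 1\{D_{kj}>\epsilon\}\bigr).
\]
For a maximizer $\pi_{\rm opt}$, the topological error and the FNR are
\[
f=\#\{(i,j)\in E:\pi_{\rm opt}(i)>\pi_{\rm opt}(j)\},\qquad g=f/|E|,
\]
with $g=0$ if $E=\emptyset$. The \emph{witness set} of an edge $e=(i,j)$ is
\[
W_e=(\Anc(j)\cup\{j\})\setminus\Anc(i).
\]
It contains both $i$ and $j$.

We write $\|\cdot\|_r$ for the $L^r$ norm. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the model parameters but not on $d$. Statements about random graphs are for all sufficiently large $d$.

\section{Theoretical Results}

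The score usually has many maximizers. We select one as follows.

\begin{assumption}[Tie-breaking]\label{ass:tie}
Let $s(v)=\#\{k\in\cI\setminus\{v\}:D_{kv}>\epsilon\}$. Among the maximizers of $S$, keep those that maximize $\sum_v s(v)\pi(v)$. Of these, $\pi_{\rm opt}$ is the one whose vector of positions, listed by label, is lexicographically smallest.
\end{assumption}

This rule is deterministic and uses only the data, so it is one of the rules allowed in \cite{CMS}. Where the score is indifferent, it places later the variable that responds to more interventions.

\begin{lemma}[Exact error set]\label{lem:exact}
Under Assumptions~\ref{ass:faith} and~\ref{ass:tie}, an edge $e$ is misoriented if and only if it is backward and $W_e\cap\cI=\emptyset$.
\end{lemma}

\begin{remark}
That a target in $W_e$ orients $e$ correctly is stated in \cite[Lemma 4]{CSM} for every maximizer. Some condition on ties is needed, however. Proposition~\ref{prop:ties} gives a deterministic tie-break for which this implication fails and $g$ does not concentrate.
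\end{remark}

For a direct comparison with \cite{CMS} we also use the Lipschitz bounds on which its sparse ER and BA theorems rest. They are meant for interventions that reveal only the children of their targets. We treat them as a separate hypothesis and use them only in Theorems~\ref{thm:erloc} and~\ref{thm:baloc}.

\begin{assumption}[Local influence \cite{CMS}]\label{ass:loc}
With the labels fixed, $f$ is a function of the intervention and edge indicators, and:
(a) flipping $I_k$ changes $f$ by at most the total degree $\deg(k)$;
(b) deleting an edge $(i,j)$ changes $f$ by at most $\deg_{\rm in}(j)$.
\end{assumption}

All proofs are in Appendix~\ref{app:proofs}.

\subsection{Setting I: Fixed Graph, Random Interventions}

A node matters for an edge only when the rest of the witness set contains no target. We therefore discount each edge exponentially in the size of its witness set. For $z\in(0,1)$ put
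\[
L_k(z)=\sum_{e\text{ backward}:\ k\in W_e}z^{|W_e|},\qquad \Sigma(z)=\sum_{k\in V}L_k(z)^2 .
\]

\begin{theorem}[Two-sided bounds for a fixed graph]\label{thm:fixed}
Under Assumptions~\ref{ass:faith} and~\ref{ass:tie}, for every DAG and every $r\ge2$,
\[
\Var f\ge\frac{1-q}{q}\,\Sigma(q),\qquad \|f-\EE f\|_r^2\le4(r-1)\,\Sigma(q^{1/r}).
\]
\end{theorem}

\subsection{Setting II: Erd\H{o}s--R\'enyi Graphs}

Each pair $i<j$ is now an edge independently with probability $p_e$. The \emph{sparse} regime is $p_e=c/d$ with $c>0$ fixed. The \emph{dense} regime is $p_e\in(0,1]$ fixed. Probabilities refer to both the graph and the interventions.

\begin{theorem}[Sharp deviations in ER graphs]\label{thm:er}
Let Assumptions~\ref{ass:faith} and~\ref{ass:tie} hold.
\begin{enumerate}
\item \textbf{Sparse regime.} $\Var g\asymp d^{-1}$, and for all $t>0$,
\[\PP(|g-\EE g|\ge t\,d^{-1/2})\le Ce^{-t^2/C}.\]
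\item \textbf{Dense regime.} $\Var g\asymp d^{-3}$, and for all $t>0$,
\[\PP(|g-\EE g|\ge t\,d^{-3/2})\le Ce^{-t^{2/5}/C}.\]
\item \textbf{Limit law.} In both regimes, $(g-\EE g)/\sqrt{\Var g}$ converges in distribution to $N(0,1)$.
\end{enumerate}
\end{theorem}

The proof gives the same tails for $f$ on the scale $\sqrt d$. The corresponding scales in \cite{CMS} are $\sqrt d\log d$ and $d^2$. The logarithm can also be removed under the hypothesis of that paper.

\begin{theorem}[Sparse regime under local influence]\label{thm:erloc}
Under Assumption~\ref{ass:loc}, in the sparse regime, for all $t>0$,
\[
\PP(|g-\EE g|\ge t\,d^{-1/2})\le C\exp\bigl(-\min\{t^2,d^{1/5}\}/C\bigr).
\]
\end{theorem}

\subsection{Setting III: Generalized Barab\'asi--Albert Graphs}

Fix an integer $m\ge1$ and a real $\kappa>0$, and start from node $1$. Each node $j\ge2$ sends $m$ \emph{links} to older nodes, one after another. A link chooses $i<j$ with probability proportional to the \emph{weight} of $i$, which is $\kappa$ plus the number of links $i$ has received so far. It creates the edge $(i,j)$. Parallel edges are merged, so $d-1\le|E|\le m(d-1)$. The degree exponent is $\gamma=2+\kappa/m$, as in \cite{CMS}. Attachment by total degree plus $\kappa$ corresponds to replacing $\kappa$ by $\kappa+m$. Put
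\[
\beta=\frac1{\gamma-1},\qquad \chi=1-\beta=\frac{\kappa}{m+\kappa},\qquad a=(m-1)\chi,\qquad \nu=\frac a{1+a}.
\]
Following \cite{CMS}, we measure deviations from the mean given the graph.

\begin{theorem}[BA graphs under local influence]\label{thm:baloc}
Let $\rho_d$ equal $d^{-1/2}$ if $\gamma>3$, $\sqrt{\log d/d}$ if $\gamma=3$, and $d^{\beta-1}$ if $\gamma<3$. Under Assumption~\ref{ass:loc}(a), for every $\eta\in(0,1)$, with probability at least $1-\eta$ over $\cG$,
\[
\PP\bigl(|g-\EE[g\mid\cG]|\ge t\rho_d\bigm|\cG\bigr)\le2e^{-\eta t^2/C}\qquad\text{for all }t>0 .
\]
If $m=1$, then Assumptions~\ref{ass:faith} and~\ref{ass:tie} imply Assumption~\ref{ass:loc}(a), and they give $\EE g=q^2/2$ and $\EE\,\Var(g\mid\cG)\asymp\rho_d^2$.
\end{theorem}

When $m\ge2$, a node typically has many ancestors that a given parent lacks. Most witness sets are then large, and the error is much smaller.

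\begin{theorem}[Sharp mean and deviations in BA graphs]\label{thm:ba}
Let $m\ge2$ and $\kappa>0$, and let Assumptions~\ref{ass:faith} and~\ref{ass:tie} hold. With $a_*=(m-3)/(2m)$, put
\[
\sigma_d=\begin{cases}
d^{-(1+\nu)/2},& a\ge1,\\
d^{-3\nu/2},& a_*<a<1,\\
d^{-m\chi}\sqrt{\log d},& a=a_*,\\
d^{-m\chi},& a<a_*.
\end{cases}
\]
Then
\[
\EE g\asymp d^{-\nu}\qquad\text{and}\qquad \EE\,\Var(g\mid\cG)\asymp\sigma_d^2 .
\]
Moreover, for every $r\ge2$ and $\eta\in(0,1)$, with probability at least $1-\eta$ over $\cG$,
\[
\PP\bigl(|g-\EE[g\mid\cG]|\ge t\sigma_d\bigm|\cG\bigr)\le C_{r,\eta}\,t^{-r}\qquad\text{for all }t>0.
\]
\end{theorem}

We have $\nu>\chi/2>1/2-\beta$, so even the mean of $g$ is of smaller order than the earlier deviation bound $d^{\beta-1/2}$. The lower bounds in the three phases come from different targets: typical nodes when $a\ge1$, nodes with index of order $d^\nu$ in the middle phase, and the oldest hubs when $a<a_*$. The last phase requires $m\ge4$.

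For example, the simulations in \cite{CMS} use $m=3$ and $\kappa=1,3,9$. The bound there gives the scales $d^{1/4}$, $1$ and $d^{-1/4}$. Theorem~\ref{thm:ba} gives $d^{-1/2}$, $d^{-3/4}$ and $d^{-4/5}$.

\section{Limitations}

As in \cite{CMS}, the distances $D_{kj}$ are known exactly. Our sharp results concern the tie-break of Assumption~\ref{ass:tie}; purely lexicographic tie-breaking is not analyzed. When interventions reveal only children, our results require Assumption~\ref{ass:loc}, and we do not claim that the exact maximizer satisfies it. The variance lower bounds for BA graphs hold on average over the graph. We report no simulations.

\section{Conclusion}

Under $\epsilon$-interventional faithfulness and a natural tie-break, we have found the order of the fluctuations of the FNR for sparse ER, dense ER and BA graphs. Concentration holds for every degree exponent above two. With at least two links per node, intervening on any fixed fraction of a BA graph orients all but a polynomially small fraction of its edges. Limit laws in the three BA phases remain open.

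\appendix

\section{Martingale Theorems}

Let $F$ be a bounded function of independent variables $\omega_1,\dots,\omega_d$, and let $\omega'$ be an independent copy of $\omega$. Write $\omega^A$ for $\omega$ with the coordinates in $A$ taken from $\omega'$, and $\Delta_vF=F(\omega)-F(\omega^{\{v\}})$. The martingale differences of $F$ are $\xi_v=\EE[\Delta_vF\mid\omega_1,\dots,\omega_v]$. We use four standard results.
\begin{itemize}
\item[(A1)] \cite{Rio} For $r\ge2$,
\[\|F-\EE F\|_r^2\le(r-1)\sum_v\|\xi_v\|_r^2\le(r-1)\sum_v\|\Delta_vF\|_r^2.\]
\item[(A2)] \cite{McD} If $|\Delta_vF|\le c_v$ for all $v$, then $\PP(|F-\EE F|\ge x)\le2\exp(-2x^2/\sum_v c_v^2)$.
\item[(A3)] \cite{BDG} For variables $Z_v\ge0$ and a filtration $(\mathcal F_v)$, we have $\|\sum_v\EE[Z_v\mid\mathcal F_v]\|_4\le C\|\sum_vZ_v\|_4$ with $C$ absolute.
\item[(A4)] \cite{McL} If a martingale difference array has $\EE\max_v\zeta_{d,v}^2\to0$ and $\sum_v\zeta_{d,v}^2\to1$ in probability, then $\sum_v\zeta_{d,v}$ converges in distribution to $N(0,1)$.
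\end{itemize}

\section{Additional theoretical results}

\subsection{Arbitrary tie-breaking}

\begin{proposition}\label{prop:ties}
Under Assumption~\ref{ass:faith}, there is a deterministic rule for choosing a maximizer of $S$ from the data such that $\liminf_{d}\Var g>0$ in the sparse ER regime.
\end{proposition}

\subsection{Ancestor sets in BA graphs}

\paragraph{Urn representation.}
Once node $t\ge2$ has sent its links, it has weight $\kappa$ and the older nodes have total weight $(t-1)(m+\kappa)$. Later links that end in $[1,t]$ choose between $t$ and $[1,t-1]$ as in a P\'olya urn. The urns for different $t$ can be run independently. De Finetti's theorem then gives the following description, as in \cite{BBCS}.

Let $\psi_1=1$, and let $\psi_t\sim\mathrm{Beta}(\kappa,(t-1)(m+\kappa))$, $t\ge2$, be independent. A \emph{particle at level $l$} visits $l,l-1,\dots$ in turn, and on visiting $t$ it stops there with probability $\psi_t$. Given $\psi$, all links are independent, and a link of node $j$ is a particle at level $j-1$.

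The moments of the beta law give, for $t\ge2$,
\begin{equation}\label{eq:mom}
\EE\psi_t=\chi/t+O(t^{-2}),\qquad \EE\frac{\psi_t^r}{1-\psi_t}\lesssim t^{-r}\quad(r=1,2,3).
\end{equation}
Call a law of $\psi$ \emph{admissible} if it has independent coordinates, $\psi_1=1$, and \eqref{eq:mom} holds. For fixed $\lambda\ge1$, tilting the laws of some $\psi_t$, $t\ge2$, by $e^{-\lambda\psi_t}$ or $(1-\psi_t)^\lambda$ preserves admissibility with uniform constants. Indeed, both factors lie in $[1-\lambda\psi_t,1]$. Put $\Psi(k,l)=\sum_{k<t\le l}\psi_t$. Under an admissible law, for fixed $\lambda$ and $1\le k\le l$,
\begin{equation}\label{eq:prod}
\EE e^{-\lambda\Psi(k,l)}\asymp(k/l)^{\lambda\chi},\qquad
\EE\prod_{k<t\le l}(1-\psi_t)^\lambda\asymp(k/l)^{\lambda\chi},
\end{equation}
where the second estimate requires $\lambda\ge-1$.

\paragraph{Red and blue particles.}
For the rest of this subsection $m\ge2$ and $z\in(0,1)$ are fixed, and constants may depend on $z$. The \emph{reach} of a set of particles consists of their endpoints and all ancestors of those endpoints. Start $Y\ge1$ red particles and some blue particles at level $l$. Let $R$ be the red reach, and let $P$ be the blue reach minus $R$. Note that $1\in R$. If one link of $j$ is red and creates the edge $e=(i,j)$, and the other $m-1$ links are blue, then
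\begin{equation}\label{eq:W}
W_e=\{i,j\}\cup P .
\end{equation}

We explore the nodes $t=l,l-1,\dots$ in turn. If some particles stop at $t\ge2$, they are replaced by the $m$ links of $t$. These are red if a red particle stopped at $t$, and blue otherwise. The history above level $k$ is independent of $\psi_1,\dots,\psi_k$, so the exploration restarts at each level from the particles then present. Let $Y_k\ge1$ be the number of red particles at level $k$, before node $k$ is explored. If $Z$ of them stop at $k$, then $Y_{k-1}=Y_k-Z+m\mathbf 1\{Z\ge1\}$. Hence
\begin{equation}\label{eq:red}
\EE[Y_k\mid\psi]\le Ye^{(m-1)\Psi(k,l)} .
\end{equation}

A \emph{collision} occurs at $t$ if a blue particle stops there together with another particle of either color. Let $\cC_k$ be the event that there is no collision in $(k,l]$. Let $N_k$ be the number of blue stops in $(k,l]$. On $\cC_k$ we have $|P\cap(k,l]|=N_k$, and the number of blue particles has grown by $(m-1)N_k$.

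\begin{lemma}[Before the first collision]\label{lem:free}
Suppose that at least $b$ blue particles start, where $b\le2m$. Then
\[
\EE\bigl[z^{N_k}(1+N_k)^5\,\mathbf 1_{\cC_k}\bigm|\psi,\ \text{all red trajectories}\bigr]\lesssim e^{-b\Psi(k,l)} .
\]
\end{lemma}

\begin{lemma}[Small witness sets]\label{lem:one}
Suppose that at least $b$ blue particles start, where $b\in\{m-1,m\}$. Then $\EE z^{|P|}\lesssim\min\{1,Y/l\}^{\nu b/(m-1)}$.
\end{lemma}

\begin{lemma}[Growth of the red count]\label{lem:growth}
Under an admissible law there is a constant $A\ge1$ with the following property. Let $\tau$ be the largest $t\le l$ with $Y_t-m+1\ge t/(2A)$, and let $\tau=1$ if there is none. If $Y\ge m$, then for $k\le l$,
\[
\EE[1/Y_k]\le(k/l)^a+A/k,\qquad \PP(\tau<k)\lesssim(k^{1/\nu}/l)^a .
\]
\end{lemma}

\begin{lemma}[Lower bounds]\label{lem:lower}
Start one red and $m-1$ blue particles at level $n$. There is a constant $k_0$ such that, for $k_0\le k\le n^\nu$,
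\[
\PP(P=\emptyset)\gtrsim(k^{1/\nu}/n)^{m\chi}k^{-1},\qquad \PP(P=\{k\})\gtrsim(k^{1/\nu}/n)^{m\chi}k^{-2}.
\]
\end{lemma}

For second moments we split the initial blue particles into two families, of sizes $B$ and $B'$. Let $P$ and $P'$ now denote their reaches minus $R$, and put
\[
T(l;Y,B,B')=\EE\bigl[z^{|P|+|P'|}\,\mathbf 1\{P\cap P'\ne\emptyset\}\bigr].
\]

\begin{lemma}[Exchanging colors]\label{lem:exch}
We have $T(l;Y,B,B')\lesssim BB'/Y$. If $B\ge m-1$, this bound can be multiplied by $\min\{1,(Y+B')/l\}^\nu$.
\end{lemma}

\begin{lemma}[Overlap of two witness sets]\label{lem:two}
At level $n\ge2$, start two red particles, with endpoints $i$ and $i'$, and two blue families of size $m-1$. Then
\[
T(n;2,m-1,m-1)\lesssim\sigma_n^2,\qquad \EE\bigl[z^{|P|+|P'|}\mathbf 1\{i=i'\}\bigr]\lesssim\sigma_n^2 .
\]
\end{lemma}

We will often use $a(1-\nu)=\nu$ and $a/\nu=1+a$. Since $2m\chi/\nu-3$ has the sign of $a-a_*$, the cases in the definition of $\sigma_n$ combine into
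\begin{equation}\label{eq:sigma}
\sigma_n^2\asymp n^{-1-\nu}+n^{-2m\chi}\sum_{k\le n^\nu}k^{2m\chi/\nu-4}\ \gtrsim\ n^{-1-\nu}+n^{-3\nu}+n^{-2m\chi}.
\end{equation}

\section{Proofs}\label{app:proofs}

\subsection{Fixed graphs}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Write $k\prec v$ if $k\in\cI\cap\Anc(v)$. This is a strict partial order. We first show that every maximizer $\pi$ of $S$ extends it. Otherwise choose $k\prec v$ with $\pi(k)-\pi(v)>0$ minimal. No node $u$ between them has $u\prec k$, since then $u\prec v$ would be a closer violated pair. Move $k$ to just before $v$. This removes no positive term from $S$. It adds one term larger than $c_0d$ and fewer than $d$ other terms, each at least $-\epsilon$. So $S$ increases, a contradiction.

An order extending $\prec$ places exactly $d-\pi(k)-|\mathrm{Desc}(k)|$ non-descendants after each $k\in\cI$. On such orders, therefore,
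\begin{equation}\label{eq:score}
S(\pi)=\text{constant}+\epsilon\sum_{k\in\cI}\pi(k).
\end{equation}

Let $e=(i,j)$ have $W_e\cap\cI\ne\emptyset$, and suppose that $\pi_{\rm opt}$ puts $j$ before $i$. Then $i\notin\cI$. Every $\prec$-predecessor of $i$ is also one of $j$. If $j\in\cI$, moving $i$ to just before $j$ respects $\prec$ and increases \eqref{eq:score}. If $j\notin\cI$, then $s(j)>s(i)$. In that case swapping $i$ and $j$ respects $\prec$, preserves \eqref{eq:score} and increases $\sum_vs(v)\pi(v)$. Both cases are impossible, so $e$ is correctly oriented.

If $W_e\cap\cI=\emptyset$, then $i$ and $j$ are non-targets with the same $\prec$-predecessors. Swapping them preserves both objectives, so the one with the smaller label comes first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By Lemma~\ref{lem:exact}, $f$ is the sum over backward edges of $X_e=\prod_{k\in W_e}(1-I_k)$. Thus $\mathrm{Cov}(f,1-I_k)=(1-q)L_k(q)$. The variables $1-I_k$ are independent with variance $q(1-q)$, so Bessel's inequality gives the lower bound. Since $\|X_e\|_r=q^{|W_e|/r}$, we have $\|\Delta_kf\|_r\le2L_k(q^{1/r})$. Now (A1) gives the upper bound.
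\end{proof}

\subsection{Erd\H{o}s--R\'enyi graphs}

\begin{proof}[Proof of Theorem~\ref{thm:er}]
Generate the labels as the ranks of independent uniform marks. Let $\omega_v$ consist of $\mathrm{Pa}(v)$, $I_v$ and the mark of $v$. The $\omega_v$ are independent. By Lemma~\ref{lem:exact}, the number of misoriented edges into $j$ is determined by the $\omega_u$ with $u\in\Anc(j)\cup\{j\}$. Write $n_v=|\mathrm{Pa}(v)|$, and $n_v'$ for its value in $\omega'$. Put $\mu=\EE|E|$ and $g_0=\EE f/\mu\in[0,1]$.

\medskip\noindent\textbf{Step 1: sparse upper bound.}
The set $\mathrm{Desc}(v)$ and the in-degrees of its members depend only on $\omega_{v+1},\dots,\omega_d$, and
\[
|\Delta_vf|\le n_v+n_v'+\sum_{j\in\mathrm{Desc}(v)}n_j .
\]
Counting paths from $v$ bounds the mean of the last sum by $(1+c)\sum_{s\ge1}\binom ds(c/d)^s\le(1+c)e^c$. Hence $|\xi_v|\le n_v+C$. The variable $n_v$ is independent of $\omega_1,\dots,\omega_{v-1}$, and $\EE e^{2n_v}\le C$. So for $|\lambda|\le1$,
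\[
\EE[e^{\lambda\xi_v}\mid\omega_1,\dots,\omega_{v-1}]\le1+C\lambda^2 .
\]
Chernoff's method gives $\PP(|f-\EE f|\ge x)\le2\exp(-\min\{x^2/d,x\}/C)$. The binomial variable $|E|$ obeys the same bound. Now
\begin{equation}\label{eq:norm}
\mu(g-g_0)=(f-\EE f)-g\,(|E|-\mu),
\end{equation}
where $\mu\asymp d$ and $g,g_0\in[0,1]$. This gives the stated tail with center $g_0$. Integrating it yields $|\EE g-g_0|\lesssim d^{-1/2}$, so we may recenter at $\EE g$.

\medskip\noindent\textbf{Step 2: dense upper bound.}
Call a pair $u<w$ \emph{bridged} if $u\to t\to w$ for some $t\in\cI$. This fails with probability $(1-p_{\rm int}p_e^2)^{w-u-1}$. A bridged edge is correctly oriented, because $t$ lies in its witness set. Hence $\EE f\lesssim d$ and $g_0\lesssim1/d$.

Fix $v$. Let $M_v$ be the least positive integer such that every pair with $w-u\ge\max\{M_v,|u-v|\}$ is bridged in both $\omega$ and $\omega^{\{v\}}$. A union bound gives $\PP(M_v>x)\le Ce^{-x/C}$. The indicator that $(i,j)$ is a misoriented edge agrees in the two configurations in each of the following cases.
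\begin{itemize}
\item $i\le v-M_v$. Either $j<v$, or the pair is bridged in both configurations.
\item $|i-v|<M_v$ and $j-i\ge M_v$. The pair is bridged in both configurations.
\item $i\ge v+M_v$. Then $[1,v]\subseteq\Anc(i)$ in both configurations. The witness set lies in $(v,d]$ and is the same in both.
\end{itemize}
So only pairs with $|i-v|<M_v$ and $j-i<M_v$ can change, and $|\Delta_vf|\le2M_v^2$. By (A1), $\|f-\EE f\|_r\le Cr^{5/2}\sqrt d$ for all $r\ge2$, with $C$ independent of $r$. Put
\[
F=(g-g_0)|E|=(f-\EE f)-g_0(|E|-\mu).
\]
We have $\||E|-\mu\|_r\le C\sqrt r\,d$ and $\PP(|E|<\mu/2)\le e^{-d^2/C}$. Therefore
\[
\|g-g_0\|_r\le2\|F\|_r/\mu+e^{-d^2/(Cr)}\le Cr^{5/2}d^{-3/2}.
\]
Recentering at most doubles this norm. Markov's inequality with $r$ a small multiple of $t^{2/5}$ gives the tail.

\medskip\noindent\textbf{Step 3: lower bounds.}
Let $J\le d$ count the nodes $j$ that are the head of a backward edge $e$ with $|W_e|=2$. By Theorem~\ref{thm:fixed}, $\Var(f\mid\cG)\gtrsim J$. In the sparse regime, a node $j>d/2$ has exactly one parent with probability bounded below. In the dense regime, consider the event that $(j-1,j)\in E$ and each $u<j-1$ has a child in $(u,j-1]$. Its probability is at least $p_e\prod_{s\ge1}(1-(1-p_e)^s)>0$. Either event gives an edge into $j$ with $|W_e|=2$, which is backward with probability $1/2$. So $\EE J\gtrsim d$. Since $\PP(|E|>2\mu)\to0$,
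\[
\Var g\ge\EE\,\Var(g\mid\cG)\gtrsim d/\mu^2 .
\]
This matches Steps 1 and 2.

\medskip\noindent\textbf{Step 4: normality.}
Define $F$ as above in both regimes. Then $g-g_0=F/\mu-(g-g_0)(|E|-\mu)/\mu$. By Steps 1 and 2 and H\"older's inequality, the last term has $L^2$ norm $o(\sqrt d/\mu)$. Hence $\Var F\sim\mu^2\Var g\asymp d$, and it suffices to treat $F$.

The martingale differences of $F$ are $\zeta_v=\xi_v-g_0(n_v-\EE n_v)$. They have bounded eighth moments, so $\|\max_v|\zeta_v|\|_4\lesssim d^{1/8}$. Let $Q=\sum_v\zeta_v^2$, whose mean is $\Var F$. By (A4), it remains to show that $\Var Q=o(d^2)$. We claim that, for each $u$,
\begin{equation}\label{eq:second}
\Bigl\|\sum_{v>u}|\Delta_u\Delta_vf|\Bigr\|_4\lesssim d^{1/8}.
\end{equation}

In the dense regime, let $M$ be the least positive integer such that all pairs at distance at least $M$ are bridged in every $\omega^A$ with $|A|\le2$. Then $\PP(M>x)\le Cd^4e^{-x/C}$. By Step 2, a pair $(i,j)$ contributes to $\Delta_u\Delta_vf$ only if $|i-u|$, $|i-v|$ and $j-i$ are all less than $M$. The sum in \eqref{eq:second} is thus at most $CM^3$.

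In the sparse regime, take the union of the graphs of $\omega$ and $\omega'$. Let $M$ be one plus the largest size of an ancestor or descendant set in this union. Edges into $j$ contribute only if each of $u,v$ equals $j$ or is an ancestor of $j$ in the union. The sum is again at most $CM^3$. Explore one ancestor or descendant set node by node, counting its root. Its size $s$ increases by one with probability at most $2cs/d$ at each step. So the mean of $s(s+1)\cdots(s+r-1)$ is multiplied by at most $1+2cr/d$ per step, and $\EE M^r\le2d\,r!\,e^{2cr}$ for every integer $r\ge1$. This proves \eqref{eq:second} in both regimes.

For $v<u$ we have $\Delta_u\zeta_v=0$. For $v>u$ we have $\Delta_u\zeta_v=\EE[\Delta_u\Delta_vf\mid\omega_u',\omega_1,\dots,\omega_v]$. By (A3) and \eqref{eq:second}, $\|\sum_v|\Delta_u\zeta_v|\|_4\lesssim d^{1/8}$. H\"older's inequality gives $\|\Delta_uQ\|_2\lesssim d^{1/4}$, and (A1) gives $\Var Q\lesssim d^{3/2}$.
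\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erloc}]
Take $\omega_v=(\mathrm{Pa}(v),I_v)$. To resample it, delete the edges into $v$ one at a time, change $I_v$, and add the new edges. Assumption~\ref{ass:loc} gives $|\Delta_vf|\le n_v^2+\deg_{\rm out}(v)+(n_v')^2$. Thus $|\xi_v|\le n_v^2+C$.

Let $\bar\xi_v=\xi_v\mathbf 1\{n_v\le d^{1/5}\}$. Given $\omega_1,\dots,\omega_{v-1}$, it has mean $O(1/d)$ and bounded second moment. For $|\lambda|\le d^{-2/5}$ we have $|\lambda\bar\xi_v|\le C$, and therefore $\EE\exp(\lambda\sum_v\bar\xi_v)\le Ce^{Cd\lambda^2}$. The truncation changes some term with probability at most $Cd\,e^{-d^{1/5}}$. Hence
\[
\PP(|f-\EE f|\ge t\sqrt d)\le C\exp(-\min\{t^2,d^{1/5}\}/C).
\]
We conclude with \eqref{eq:norm} as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Use Assumption~\ref{ass:tie} when $|\cI|$ is even. When $|\cI|$ is odd, minimize $\sum_vs(v)\pi(v)$ instead of maximizing it. Backward edges with $W_e\cap\cI=\emptyset$ are misoriented under both rules, by the last paragraph of the proof of Lemma~\ref{lem:exact}.

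Consider a six-node component with edges $k\to i\to j$, $k'\to j$, $k'\to u$ and $k'\to u'$, whose targets are exactly $k$ and $k'$. Suppose that a maximizer puts $k$ before $k'$. Among the six nodes, $k$ is then first and $k'$ is at most third. Refilling the same positions in the order $k',u,u',k,i,j$ increases \eqref{eq:score}. So $k'$ precedes $k$ in every maximizer, and $i$ and $j$ can be swapped at no cost. Since $s(j)>s(i)$, the odd rule misorients $(i,j)$, although $k'$ is in its witness set.

The number $H\le d$ of such components satisfies $\EE[H\mathbf 1\{|\cI|\text{ odd}\}]\gtrsim d^6(c/d)^5\gtrsim d$. So with probability bounded below, the new FNR exceeds that of Assumption~\ref{ass:tie} by a positive constant. With probability at least $1/2-o(1)$ the two are equal. The latter FNR concentrates by Theorem~\ref{thm:er}, and the claim follows.
\end{proof}

\subsection{Barab\'asi--Albert graphs}

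\begin{proof}[Proof of Theorem~\ref{thm:baloc}]
Given $\psi$, the number of links received by $k$ is a sum of independent indicators with mean
\[
\Lambda_k=m\psi_k\sum_{k<j\le d}\ \prod_{k<t<j}(1-\psi_t).
\]
By \eqref{eq:mom}, \eqref{eq:prod} and Minkowski's inequality, $\|\Lambda_k\|_2\lesssim(d/k)^\beta$. Also $\EE\Lambda_k\gtrsim(d/k)^\beta$ for $k\le d/2$. Thus $\EE\sum_k\deg(k)^2\asymp\sum_{k\le d}(d/k)^{2\beta}\asymp d^2\rho_d^2$. Markov's inequality and (A2) with $c_k=\deg(k)$ give the tail.

If $m=1$, then $W_{(i,j)}=\{i,j\}$. Lemma~\ref{lem:exact} gives Assumption~\ref{ass:loc}(a) and $\EE g=q^2/2$. Moreover $L_k(z)\le\deg(k)$, and the average of $L_k(z)$ over labels is $z^2\deg(k)/2$. Theorem~\ref{thm:fixed} and Jensen's inequality give the variance.
\end{proof}

Below we use two binomial estimates, both obtained by shifting the index of summation. For $Z\sim\mathrm{Bin}(Y,x)$,
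\begin{equation}\label{eq:bin}
\EE\frac1{Y-Z+1}\le\frac1{(Y+1)(1-x)},\qquad \EE\frac Z{Y-Z+1}\le\frac x{1-x}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
Replacing $z$ by $\sqrt z$ absorbs the polynomial factor. Consider the free system in which every stopping blue particle is replaced by $m$ new particles of its own, whatever the others do. Given $\psi$ and the red trajectories, the initial blue particles and the links of nodes outside $R$ are still independent particles. So the blue system can be coupled to agree with the free one until the first collision.

For the free system started from one particle at level $t$, let $h_t$ be the expectation, given $\psi$, of $z$ raised to the number of stops in $(k,t]$. Then $h_k=1$ and $h_t=(1-\psi_t)h_{t-1}+z\psi_th_{t-1}^m$. Since $h_{t-1}-h_t\ge(1-z)\psi_th_{t-1}$, we have $\sum_t\psi_th_{t-1}\le1/(1-z)$. Since $m\ge2$, we also have $h_t\le h_{t-1}\exp(-\psi_t+\psi_th_{t-1})$. Hence $h_l\le e^{1/(1-z)}e^{-\Psi(k,l)}$. With at least $b$ initial particles, the expectation is at most $h_l^b$.
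\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Discarding blue particles shrinks $P$, so assume there are exactly $b$. We may also assume $Y\le l$. Put $K=\lceil(Yl^a)^{1/(1+a)}\rceil\le l$. On $\cC_k$, given the history above $k$, a collision at $k$ has probability $\lesssim(1+N_k)^2Y_kk^{-2}$. Split according to the first collision above $K$, if there is one. Lemma~\ref{lem:free}, \eqref{eq:red} and \eqref{eq:prod} give
\[
\EE z^{|P|}\lesssim(K/l)^{b\chi}+Y\sum_{K<k\le l}k^{-2}(k/l)^{b\chi-a}\lesssim(K/l)^{b\chi}\bigl(1+Yl^aK^{-1-a}\bigr),
\]
because $b\chi-a<1$. The right side is of order $(Y/l)^{b\chi/(1+a)}=(Y/l)^{\nu b/(m-1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The red count never falls below $m$, so $U_t=Y_t-m+1\ge1$. Fix $t\ge2$ and condition on $Y_t=y$ and $\psi_t=x$. Put $U=y-m+1$, and let $Z$ be the number of red stops at $t$. Then $U_{t-1}=U$ if $Z=0$, and $U_{t-1}=y-Z+1$ otherwise. By \eqref{eq:bin},
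\[
\EE\frac1{U_{t-1}}\le\frac1{(y+1)(1-x)}+\frac{m(1-x)^y}{U(y+1)}
\le\frac{1-(m-1)x}{U}+\frac{(m^2+1)x^2}{1-x}.
\]
The second step uses $(1-x)^y\le1-yx+y^2x^2$, the identity $U-my=-(m-1)(y+1)$, and $y\le mU$. Averaging over $\psi_t$ gives
\[
\EE\bigl[(t-1)^{-a}/U_{t-1}\bigm|U_t\bigr]\le t^{-a}/U_t+At^{-a-2}
\]
for a constant $A\ge1$. Since $(t-1)^{-a-1}-t^{-a-1}\ge t^{-a-2}$, the process
\[
H_t=t^{-a}(1/U_t-A/t)
\]
is a supermartingale as $t$ decreases. The first claim follows from $\EE H_k\le H_l\le l^{-a}$.

For the second, suppose first that $k\ge1+2Am$. We may assume $\tau<l$, since whether $\tau=l$ is determined by the starting state. If $k\le\tau<l$, then $U_\tau<(\tau+1)/(2A)+m\le\tau/A$, so $H_\tau\ge0$. If $\tau<k$, then $H_k\ge Ak^{-1-a}$. Stopping at $\max\{\tau,k\}$ gives $\PP(\tau<k)\le k^{1+a}l^{-a}=(k^{1/\nu}/l)^a$. Smaller $k$ follow by monotonicity, after enlarging the constant.
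\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We first note a covering bound. Suppose $Y\ge k/C$ red and $b\le2m$ blue particles are at a level at most $k$. Given $\psi$, their endpoints are independent with a common law $(p_t)$ on at most $k$ points. The points with $p_t\ge1/(2k)$ carry mass at least $1/2$. So the expected mass of the set of red endpoints is at least $\frac12(1-e^{-Y/(2k)})$. By Jensen's inequality, every blue endpoint is a red endpoint with probability bounded below.

Put $l=\lceil k^{1/\nu}\rceil\le n$, and take $k_0$ large enough that $l\ge4k$. With probability $\asymp(l/n)^{m\chi}$, none of the $m$ particles stops in $(l,n]$. Restart at level $l$. With probability $\asymp(k/l)^a\asymp1/k$, no blue particle stops in $(k,l]$. Conditioning on this tilts each $\psi_t$, $k<t\le l$, by $(1-\psi_t)^{m-1}$, so the law remains admissible.

Under the tilted law, the red particle stops in $(l/2,l]$ with probability bounded below. Given such a stop, Lemma~\ref{lem:growth} yields $\EE[1/Y_k]\lesssim1/k$, and \eqref{eq:red} yields $\EE Y_k\lesssim(l/k)^a\lesssim k$. By Markov's inequality, $k/C\le Y_k\le Ck$ with probability bounded below.

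The covering bound at level $k$ now proves the first claim. For the second, require that a specified blue particle, and no other particle, stops at $k$. Given $Y_k$, this has probability $\EE[\psi_k(1-\psi_k)^{Y_k+m-2}\mid Y_k]\gtrsim1/k$, because $k\psi_k$ converges in law to a gamma variable. Then apply the covering bound to the $2m-2$ blue particles at level $k-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exch}]
Call the initial red particles and those of the second family the \emph{other} particles. Let $Q\subseteq P$ be the reach of the first family minus the reach of the other particles. Let $\partial Q$ consist of the nodes outside $Q$ that are endpoints of the first family or parents of nodes of $Q$. Then $|\partial Q|\le B+m|Q|$, and each node of $\partial Q$ is reached by some other particle.

Suppose $v\in P\cap P'$, so that $v\notin Q$. Follow parent links from an endpoint of the first family to $v$. This path avoids $R$, because $R$ is closed under taking ancestors and $v\notin R$. Its first node outside $Q$ therefore lies in $\partial Q\setminus R$.

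Condition on the graph, on the endpoints of the first family, and on the uncolored multiset of the $Y+B'$ other endpoints. This determines $Q$ and $\partial Q$. By exchangeability, the red particles form a uniform $Y$-subset of the other particles. Each node of $\partial Q$ is thus outside $R$ with probability at most $B'/(Y+B')$. It follows that
\[
T\le\frac{B'}Y\,\EE\bigl[z^{|Q|}(B+m|Q|)\bigr]\lesssim\frac{BB'}Y\,\EE z^{|Q|/2}.
\]
If $B\ge m-1$, apply Lemma~\ref{lem:one} with all $Y+B'$ other particles colored red.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
\textbf{Step 1: the first collision.}
Let $\Theta_k(Y,B,B')$ be the contribution to $T(k;Y,B,B')$ from the event of a collision at $k$. Until the first collision the two families share no particle and do not shrink; let $B_k,B_k'$ be their sizes at level $k$. If $P\cap P'\neq\emptyset$, there is a collision at a node other than $1$. So, for any starting state,
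\begin{equation}\label{eq:first}
T=\sum_{k\ge2}\EE\bigl[z^{N_k}\mathbf 1_{\cC_k}\Theta_k(Y_k,B_k,B_k')\bigr].
\end{equation}
To bound $\Theta_k(Y,B,B')$, write
\[
b=B+B',\qquad u=\min\{1,Y/k\},\qquad w=\frac1{k(k+Y)},\qquad \nu'=\frac{\nu m}{m-1}.
\]
Let $Z$ be the number of red stops at $k$. If $Z\ge1$, the new red count is $Y-Z+m\le mY$, and \eqref{eq:bin} gives
\begin{equation}\label{eq:inv}
\EE\Bigl[\frac{\mathbf 1\{Z\ge1\}}{Y-Z+m}\Bigm|\psi_k\Bigr]\le\frac{\min\{\psi_k,1/Y\}}{1-\psi_k}.
\end{equation}
Given $\psi_k$, red and blue stops are independent. There are three cases.
\begin{enumerate}
\item[(i)] $Z=0$ and at least two blue particles stop. This has probability at most $b^2\EE[\psi_k^2(1-\psi_k)^Y]\lesssim b^2w$. The $m$ links of $k$ then belong to a family that reaches $k$. By Lemma~\ref{lem:one}, the contribution is $\lesssim b^2wu^{\nu'}$.
\item[(ii)] $Z\ge1$ and particles of exactly one family stop. Given $\psi_k$, the blue event has probability at most $b\psi_k$. By Lemma~\ref{lem:exch} at level $k-1$, \eqref{eq:inv} and \eqref{eq:mom}, the contribution is $\lesssim b^4w$. If $B,B'\ge m-1$, the second part of that lemma applies to the family that lost no particle, and the contribution is $\lesssim b^4wu^\nu$.
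\item[(iii)] $Z\ge1$ and particles of both families stop. The blue event has probability at most $b^2\psi_k^2$. In the same way, the contribution is $\lesssim b^4w/k\le b^4wu$.
\end{enumerate}
For the starting state of the lemma, \eqref{eq:first} and Lemma~\ref{lem:free} now give
\begin{equation}\label{eq:main}
T\lesssim\sum_{k=2}^n\EE\Bigl[e^{-2(m-1)\Psi(k,n)}\,\frac{\min\{1,Y_k/k\}^\nu}{k(k+Y_k)}\Bigr].
\end{equation}
This bound holds term by term. We split the sums at $K=n^\nu$.

\medskip\noindent\textbf{Step 2: the terms $k>K$.}
For $s\in(0,1]$, Jensen's inequality, \eqref{eq:red} and \eqref{eq:prod} give
\begin{equation}\label{eq:jensen}
\EE\bigl[e^{-2(m-1)\Psi(k,n)}Y_k^s\bigr]\lesssim(k/n)^{(2-s)a}.
\end{equation}
Taking $s=\nu$ bounds these terms by $Cn^{-a-\nu}\sum_{K<k\le n}k^{a-2}$. This is $O(n^{-1-\nu})$ if $a>1$ and $O(n^{-3\nu})$ if $a<1$.

When $a=1$ this loses a logarithm, so we sharpen case (ii). Step 1 shows that $\Theta_k\lesssim b^4k^{-2}$ for all family sizes. Since now $m\chi>1$, \eqref{eq:first} and Lemma~\ref{lem:free} give, whenever $b=B+B'\ge m$,
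\[
T(l;Y,B,B')\lesssim b^4\sum_{k\le l}(k/l)^{m\chi}k^{-2}\lesssim b^4/l .
\]
Case (ii) has probability $\lesssim bY/k^2$. If $B,B'\ge m-1$, then afterwards either one family is empty, which contributes nothing, or at least $m$ blue particles remain. So case (ii) contributes $\lesssim b^5Y/k^3$, and
\[
\Theta_k\lesssim b^5k^{-2}\bigl((Y/k)^{\nu'}+Y/k\bigr).
\]
Here $\nu=1/2$, and both exponents $s=\nu'$ and $s=1$ lie in $(1/2,1]$. By Lemma~\ref{lem:free} and \eqref{eq:jensen}, each contributes $\lesssim n^{s-2}\sum_{k>\sqrt n}k^{-2s}\lesssim n^{-3/2}=\sigma_n^2$.

\medskip\noindent\textbf{Step 3: the terms $k\le K$.}
Tilt each $\psi_t$, $2\le t\le n$, by $e^{-2(m-1)\psi_t}$. Write $\tilde\PP,\tilde\EE$ for the resulting admissible law. Since $Y_k$ is independent of $\psi_1,\dots,\psi_k$, the terms $k\le K$ of \eqref{eq:main} sum to at most
\[
Cn^{-2a}\,\tilde\EE\sum_{k\le K}\frac{k^{2a-1}}{k+Y_k}.
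\]
Define the stopping level $\tau$ as in Lemma~\ref{lem:growth}, so that $Y_\tau\gtrsim\tau$. For $k\le\tau$, the count $Y_k$ is at least the number of red particles at level $\tau$ that do not stop in $(k,\tau]$. By \eqref{eq:bin} and \eqref{eq:prod}, the mean of $1/(1+Y_k)$ given the history above $\tau$ is $\lesssim\tau^{-1}(\tau/k)^\chi$. Since $2a>\chi$, the terms with $k\le\min\{\tau,K\}$ have total conditional mean
\[
\lesssim\tau^{\chi-1}\min\{\tau,K\}^{2a-\chi}\le\min\{\tau,K\}^{2a-1}\lesssim K^{2a-1}+\sum_{\tau<k\le K}k^{2a-2}.
\]
For the last step, when $\tau<K/2$, use the terms in $(\tau,2\tau]$. Each remaining term, with $k>\tau$, is at most $k^{2a-2}$. So the total is at most
\begin{equation}\label{eq:low}
Cn^{-2a}\Bigl(K^{2a-1}+\sum_{k\le K}k^{2a-2}\,\tilde\PP(\tau<k)\Bigr),
\qquad\text{where } n^{-2a}K^{2a-1}=n^{-3\nu}.
\end{equation}

The first red stop is at $t$ with probability $\lesssim t^{-1}(t/n)^{2\chi}$. If $t>k$, at least $m$ red particles are present at level $t-1$, and Lemma~\ref{lem:growth} applies from there. Hence
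\[
\tilde\PP(\tau<k)\lesssim\sum_{t\le n}t^{-1}(t/n)^{2\chi}\min\{1,(k^{1/\nu}/t)^a\}.
\]
If $m\le3$, then $\nu<a\le2\chi$. Bounding the minimum by $(k^{1/\nu}/t)^\nu$ gives $\tilde\PP(\tau<k)\lesssim k/K$, so \eqref{eq:low} is $O(n^{-3\nu})$. If $m\ge4$, then $a>2\chi$ and $\tilde\PP(\tau<k)\lesssim(k^{1/\nu}/n)^{2\chi}$. Since $2a-2+2\chi/\nu=2m\chi/\nu-4$, \eqref{eq:sigma} shows that \eqref{eq:low} is $O(\sigma_n^2)$. This proves the first claim.

\medskip\noindent\textbf{Step 4: the event $i=i'$.}
On this event, let $k$ be the first explored node at which a collision or a red stop occurs. Then $\cC_k$ holds and neither red particle stops in $(k,n]$. By Lemma~\ref{lem:free}, these two conditions, weighted by $z^{N_k}(1+N_k)^2$, have expectation $\lesssim(k/n)^{2m\chi}$.

At least two particles stop at $k$, which has conditional probability $\lesssim(1+N_k)^2k^{-2}$. Suppose $k\ge2$ and the stopping particles all have one color. Then at level $k-1$ the first family has at least $m-1$ particles and there are at most $m$ red ones. Lemma~\ref{lem:one} gives a further factor $Ck^{-\nu}$. If both colors stop, then at least three particles stop, because $i=i'$. This has probability $\lesssim(1+N_k)k^{-3}$. Bounding the factor for $k=1$ by one, we obtain
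\[
\EE\bigl[z^{|P|+|P'|}\mathbf 1\{i=i'\}\bigr]\lesssim\sum_{k\le n}(k/n)^{2m\chi}k^{-2-\nu}.
\]
This is $O(n^{-2m\chi}+n^{-1-\nu})$ unless $2m\chi=1+\nu$. In that case $a<m\chi<1$, so $\nu<1/2$, and the sum is $O(n^{-1-\nu}\log n)=O(n^{-3\nu})$. The second claim follows from \eqref{eq:sigma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ba}]
\textbf{Step 1: the mean.}
By Lemma~\ref{lem:exact}, $\EE f=\frac12\EE\sum_eq^{|W_e|}$. For a link of node $j$, \eqref{eq:W} and Lemma~\ref{lem:one} give $\EE q^{|W_e|}\lesssim j^{-\nu}$. Lemma~\ref{lem:lower}, with $n=j-1$ and $k=\lfloor n^\nu\rfloor$, gives $\PP(|W_e|=2)\gtrsim j^{-\nu}$ for large $j$. Each edge comes from between $1$ and $m$ links. So $\EE f\asymp d^{1-\nu}$, and $|E|\asymp d$ gives $\EE g\asymp d^{-\nu}$.

For the remaining claims it suffices to prove that
\begin{equation}\label{eq:goal}
\EE\,\Sigma(z)\asymp d^2\sigma_d^2\qquad\text{for every fixed }z\in(0,1).
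\end{equation}
Indeed, Theorem~\ref{thm:fixed} then gives the variance. The tail follows by applying Markov's inequality first to $\Sigma(q^{1/r})$ and then to the conditional $r$th moment.

\medskip\noindent\textbf{Step 2: lower bound in \eqref{eq:goal}.}
Each edge is backward with probability $1/2$, independently of the unlabeled graph. By Step 1, $\EE L_j(z)^2\gtrsim j^{-\nu}$ for large $j$, so $\EE\Sigma(z)\gtrsim d^{1-\nu}$. For $k_0\le k\le(d/2)^\nu$, sum the second bound of Lemma~\ref{lem:lower} over $d/2\le n<d$. This gives
\[
\EE L_k(z)\gtrsim d^{1-m\chi}k^{m\chi/\nu-2}.
\]
Now use $\EE\Sigma(z)\ge\sum_k(\EE L_k(z))^2$. The two bounds are the two terms of \eqref{eq:sigma}, multiplied by $d^2$.

\medskip\noindent\textbf{Step 3: upper bound in \eqref{eq:goal}.}
View $(L_k(z))_k$ as a vector in $\mathbb R^d$ with Euclidean norm $|\cdot|$. Fix $s\le m$. Let $i_j$ and $P_j$ be the endpoint and the set in \eqref{eq:W} for the $s$th link of $j$. The vector $(L_k(z))_k$ is bounded coordinatewise by the sum over $s$ of
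\[
\sum_{j=2}^dz^{|P_j|}\bigl(\mathbf 1_{\{j\}}+\mathbf 1_{\{i_j\}}+\mathbf 1_{P_j}\bigr).
\]
We bound the three parts separately. By Lemma~\ref{lem:one}, the first has mean square norm $\sum_j\EE z^{2|P_j|}\lesssim d^{1-\nu}$.

For the other two, let $X_j$ be $z^{|P_j|}\mathbf 1_{\{i_j\}}$ or $z^{|P_j|}\mathbf 1_{P_j}$. Let $\bar X_j$ be its conditional mean given $\psi$ and the links of the nodes before $j$. The vectors $X_j-\bar X_j$ are martingale differences. By orthogonality and Lemma~\ref{lem:one},
\[
\EE\Bigl|\sum_j(X_j-\bar X_j)\Bigr|^2\le\sum_j\EE\bigl[(1+|P_j|)z^{2|P_j|}\bigr]\lesssim d^{1-\nu}\lesssim d^2\sigma_d^2 .
\]

Finally, $\EE|\bar X_j|^2=\EE\langle X_j,X_j'\rangle$, where $X_j'$ is built from a conditionally independent copy of the links of $j$. The two copies together form the system of Lemma~\ref{lem:two} at level $j-1$. Its sets satisfy $P\subseteq P_j$, $P'\subseteq P_j'$ and $P\cap P'=P_j\cap P_j'$. Hence, in the two cases respectively,
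\[
\langle X_j,X_j'\rangle\le z^{|P|+|P'|}\mathbf 1\{i=i'\}
\quad\text{or}\quad
\langle X_j,X_j'\rangle\lesssim z^{(|P|+|P'|)/2}\mathbf 1\{P\cap P'\ne\emptyset\}.
\]
Lemma~\ref{lem:two}, applied with $z$ or $\sqrt z$, gives $\EE|\bar X_j|^2\lesssim\sigma_j^2$. In every case $\sigma_j$ decays with an exponent smaller than one. Minkowski's inequality therefore gives
\[
\Bigl(\EE\Bigl|\sum_j\bar X_j\Bigr|^2\Bigr)^{1/2}\lesssim\sum_{j=2}^d\sigma_j\lesssim d\,\sigma_d .
\]
This proves \eqref{eq:goal} and the theorem.
\end{proof}

\end{document}
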